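# How often does an agent explore? Volatility contrast and exact exponents in random-walk bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of exploration describe bonuses, whereas experiments count choices. In bandits with random-walk reward states, Piray showed that the Gittins bonus at a fixed belief rises with volatility and falls with stochasticity. We ask how often an agent actually explores when its own choices shape its beliefs. For any number of arms, we prove that each arm receives $T^{\alpha+o(1)}$ exploratory choices in $T$ steps, almost surely, where the arm's exponent $\alpha\in(0,1/2)$ is determined by an explicit equation. The result covers Piray's CAUSE index, upper confidence bounds with a fixed coefficient, the Gittins and Whittle policies, and the exactly optimal discounted policy. The exponent does not depend on stochasticity or on the overall level of volatility. It increases strictly with the *contrast* in volatility between arms. Consequently, making the calmest arm slightly more volatile reduces exploration by a power of $T$, and the calmest arm is explored more often than any arm of intermediate volatility.

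## 1 Introduction

An exploration bonus says how much reward an agent will give up to sample an arm. Piray [1] studied this bonus when rewards drift (volatility) and are observed with noise (stochasticity). At a fixed posterior variance, the first raises the Gittins bonus and the second lowers it. The same paper introduced a closed-form index, CAUSE, and measured exploration in simulations by counting choices of an arm whose posterior mean is not the highest.

We show that this count obeys a different law from the bonus. With two equally volatile arms, an agent with bonus $\kappa\sqrt{\text{variance}}$ makes $T^{\theta/2+o(1)}$ exploratory choices, where $\theta$ is the unique solution in $(0,1)$ of

$$
\mathbb E|\kappa+Z|^{\theta}=\mathbb E(\kappa+\mathrm iZ)^{\theta},\qquad Z\sim\mathcal N(0,1).
$$

The intuition is that each exploratory choice determines how long the agent waits for the next. An arm found to trail by $G$ is ignored for a time of order $G^2$. When it is checked again, the gap has been multiplied by a random factor. The frequency of exploration is set by how often a product of such factors becomes large.

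Our contributions are: (i) we show that CAUSE and the optimal restless policy are both upper confidence bound (UCB) rules up to a bounded error; (ii) we determine the exploration exponent of every arm under any such rule; (iii) we prove that this exponent increases strictly with volatility contrast; (iv) we show that misjudging volatility changes the exponent, whereas misjudging stochasticity does not.

## 2 Related work

**Volatility, stochasticity, and exploratory choice.** Classifying non-greedy choices as exploratory is standard in behavioral work [2]. Piray and Daw [3] studied how the two noise sources affect learning, and [1] extended the analysis to bonuses. Liu [4] compared the probability of a non-greedy choice after a given history under different decompositions of one reward process. To our knowledge, the long-run number of such choices has not previously been determined in this model for any of the policies we consider.

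**Bandits with drifting rewards.** Regret bounds are available for reflected Brownian arms [5], autoregressive arms [6], general latent processes [7], and time-varying Gaussian processes under a constant UCB coefficient [8]. These results concern average regret and do not give the growth of the exploratory count. Russo [9] related Gittins indices to UCB for stationary arms as the discount tends to one. Our comparison holds at each fixed discount for restless arms. It uses Weitzman's reservation values [10] and Weber's charging argument [11].

**Probabilistic tools.** Brownian passage over a square-root boundary is classical [12–14], and Lemma 7 is a formula from that literature. Defining an exponent by a spectral-radius equation follows Kesten [15]. Our treatment of more than two arms borrows the phase partition used in paging [16].

## 3 Problem setting

There are $K\ge2$ independent arms. The state of arm $k$ is a Gaussian random walk with volatility $v_k>0$ and a Gaussian prior of variance $P_0$. We view it as a Brownian motion $X_k$ of variance rate $v_k$, read at integer times. Pulling $A_t=k$ yields $X_k(t)+\epsilon_{k,t}$, where the noises are independent $\mathcal N(0,s_k)$. An *optimal* policy maximizes expected reward discounted by a fixed $\gamma\in(0,1)$.

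The agent runs a Kalman filter with predictive means $m_k(t)$ and variances $\Sigma_k(t)$, written $m$ and $P+v$ in [1]. The filter may use wrong parameters. Its volatility $\hat v_k>0$ is fixed, while its stochasticity $\hat s_k$ may depend on the history within a bounded interval $[0,\bar s]$. The agent is *calibrated* if it uses the true parameters. The number of exploratory choices of arm $k$ is

$$
N_k(T)=\#\{t\le T:\ A_t=k,\ \ m_k(t)<\max_j m_j(t)\}.
$$

For $\kappa>0$, call a policy **$\kappa$-optimistic** if, for some constant $C$ and at every step,

$$
m_{A_t}+\kappa\sqrt{\Sigma_{A_t}}\ \ge\ \max_k\big(m_k+\kappa\sqrt{\Sigma_k}\big)-C. \tag{1}
$$

Throughout, $Z$ is standard normal and $x_\pm=\max(\pm x,0)$. Positive constants $c,C$ may change between occurrences and depend on the fixed parameters, but not on $T$.

## 4 Volatility, stochasticity, and the frequency of exploration

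### 4.1 CAUSE and the optimal policy are both optimistic

**Proposition 1 (Bounded-error optimism).** *CAUSE with scale parameter $c_{\rm CAUSE}$ is $\kappa$-optimistic with $\kappa=c_{\rm CAUSE}\sqrt{8/\pi}$. The Gittins-per-arm policy, the Whittle policy, and every optimal policy are $\kappa_\gamma$-optimistic, where $\kappa_\gamma>0$ is the unique solution of*

$$
(1-\gamma)\kappa_\gamma=\gamma\,\mathbb E(Z-\kappa_\gamma)_+ .
$$

The proof is in Appendix A. The error is uniform over beliefs and over stochasticities in $[0,\bar s]$. An agent that substitutes $(\hat v,\hat s)$ into any of these rules therefore also satisfies (1).

### 4.2 Exploration follows a power law

For $0<p<1$ and $\kappa,r>0$, define

$$
a_p(\kappa)=\mathbb E(\kappa+Z)_+^p,\qquad b_p(\kappa)=\mathbb E(\kappa+Z)_-^p,\qquad h_p(\kappa,r)=\mathbb E(\kappa+\mathrm i\sqrt r Z)^p,
$$

using the principal branch. All three are positive real numbers. Put

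$$
F_p(\kappa,r)=\frac{h_p(\kappa,r)-a_p(\kappa)}{b_p(\kappa)}.
$$

**Proposition 2 (The exponent).** *For all $\kappa_1,\kappa_2,r>0$, exactly one $p\in(0,1)$ satisfies*

$$
F_p(\kappa_2,r)\,F_p(\kappa_1,1/r)=1\quad\text{with both factors positive.} \tag{2}
$$

*This root, denoted $\theta(\kappa_1,\kappa_2,r)$, is strictly increasing in $\kappa_1$ and in $\kappa_2$.*

**Theorem 3 (Power law).** *Consider any $\kappa$-optimistic policy, and set*

$$
\kappa_k=\kappa\sqrt{\hat v_k/v_k},\qquad \alpha_k=\tfrac12\max_{j\ne k}\theta(\kappa_k,\kappa_j,v_k/v_j).
$$

*For every arm $k$ and all large $T$,*

$$
c\,(T/\log T)^{\alpha_k}\ \le\ \mathbb E N_k(T)\ \le\ C\,T^{\alpha_k}\log^4T .
$$

*Moreover, $\log N_k(T)/\log T\to\alpha_k$ almost surely.*

The proofs are in Appendices B and C. With two arms, the leader is watched until it meets the follower's rising index, which is a square-root boundary. Equation (2) identifies the power of the gap that is conserved in expectation over such a cycle, once it is weighted according to which arm leads. With more arms, three walks are rarely close together. The horizon therefore splits into only $O(\log^3T)$ two-arm contests on average.

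### 4.3 Exploration increases with volatility contrast

For a calibrated agent, write $\theta_\kappa(r)=\theta(\kappa,\kappa,r)$. By (2), $\theta_\kappa(r)=\theta_\kappa(1/r)$.

**Theorem 4 (Monotonicity in contrast).** *For every $\kappa>0$, the function $\theta_\kappa$ is strictly increasing on $[1,\infty)$. Its limit is the unique $p\in(0,1)$ with $\mathbb E(1+Z/\kappa)_+^p=1$.*

The two factors in (2) move in opposite directions as $r$ grows. The proof, in Appendix B.3, compares them by continuing $F_p$ to negative $r$. Together with Theorem 3, it gives the following.

**Corollary 5 (Allocation across arms).** *For a calibrated $\kappa$-optimistic agent, including the optimal agent,*

$$
\alpha_k=\tfrac12\,\theta_\kappa\big(\max\{v_{\max}/v_k,\ v_k/v_{\min}\}\big).
$$

*In particular:*

1. *Changing the stochasticities, or multiplying all volatilities by one factor, changes no exponent.*
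2. *The calmest and most volatile arms share the largest exponent. Every arm of strictly intermediate volatility has a smaller one.*
3. *If one arm is strictly calmer than the rest, slightly raising its volatility lowers both its own exponent and that of the total count.*

For example, with volatilities $(1,10,100)$, the optimal agent explores the first arm more often than the second by a power of $T$. This holds however noisy the first arm's observations are.

Numerically, as the contrast grows from $1$ to $\infty$, the exponent of the total count rises from about $0.32$ to $0.37$ for CAUSE at its default scale ($\kappa\approx0.80$). For the optimal policy at $\gamma=0.95$ ($\kappa_\gamma\approx1.16$), it rises from about $0.40$ to $0.43$.

### 4.4 Misjudging volatility changes the exponent

**Corollary 6 (Miscalibration).** *In a fixed environment, $\alpha_k$ is strictly increasing in $\hat v_k$ and does not depend on the stochasticity estimates.*

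This follows from Proposition 2 and Theorem 3. It applies to the volatility-blind agent of [1], whose $\hat v$ is pinned, provided its estimate of stochasticity is capped. If that agent underestimates every volatility, it explores polynomially less than a calibrated agent, however it attributes the remaining variance.

## 5 Discussion

Our results are consistent with the monotonicity theorems of [1], which compare bonuses at a fixed belief. They show that those comparisons do not carry over to long-run choice frequencies, even for an optimal agent. Volatility enlarges the gaps between arms as well as the bonuses, and only ratios of volatilities survive in the exponent.

The results are asymptotic and rely on the walks being unbounded. Stochasticity can still affect lower-order factors, which may dominate at experimental horizons, and we do not claim that our logarithmic factors are sharp. Thompson sampling and agents that estimate volatility online are not covered.

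## Appendix A. Proof of Proposition 1

For $d\ge0$,

$$
0\le\sqrt\Sigma-\Sigma/\sqrt{\Sigma+d}\le\sqrt d. \tag{3}
$$

The CAUSE bonus is $c_{\rm CAUSE}\,\Sigma S/\sqrt{1+\phi\Sigma S^2}$, with $\phi=\pi/8$. Here $S$ does not depend on the belief and is bounded away from zero for $s\le\bar s$ [1, Section 5.2]. Taking $d=1/(\phi S^2)$ in (3) proves the first claim.

**A frozen problem.** Put $\sigma_k=\sqrt{\Sigma_k}$ and $I_k=m_k+\kappa_\gamma\sigma_k$. Consider arms with constant rewards $y_k=m_k+\sigma_kZ_k$, where the independent normal $Z_k$ is revealed by the first pull. Write $V^0$ and $Q_k^0$ for the optimal value and action values.

Following [11], charge $I_k$ for the first pull of $k$ and $\min(I_k,y_k)$ for later pulls. Measured from the first pull, the expected discounted reward net of charges is at most

$$
\sigma_k\Big(-\kappa_\gamma+\frac{\gamma}{1-\gamma}\mathbb E(Z-\kappa_\gamma)_+\Big)=0 .
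$$

The policy that pulls the highest current charge, staying on ties, attains equality because it never leaves an arm with $y_k>I_k$. Each arm's charges are nonincreasing, so this policy also maximizes every partial sum $S_0,S_1,\dots$ of charges. The discounted total charge is $(1-\gamma)\sum_n\gamma^nS_n$. Comparing the terms with $n=0$ gives

$$
V^0-Q^0_k\ge(1-\gamma)\big(\max_jI_j-I_k\big). \tag{4}
$$

**Comparison.** The function $V^0$ is Lipschitz in $(m,\sigma)$, being a supremum of linear functions with bounded coefficients. A frozen pull of $k$ adds $\sigma_kZ$ to $m_k$ and sets $\sigma_k$ to zero. A true pull adds $\Sigma_kZ/\sqrt{\Sigma_k+s_k}$, leaves $\sigma_k\le\sqrt{s_k+v_k}$, and raises each other $\sigma_j$ by at most $\sqrt{v_j}$.

By (3), the two successor states are a bounded expected distance apart. The true Bellman operator therefore moves $V^0$ by a bounded amount. By contraction, the true action values satisfy $|Q_k-Q_k^0|\le C$ at every belief. With (4), this proves (1) for every optimal action.

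The Whittle subsidy problem is the two-arm case in which the second arm is a known constant $\lambda$, and the same argument applies. At an indifference subsidy both actions are optimal, so $|\lambda-I_k|\le C$.

In the Gittins retirement problem, the same comparison shows that the advantage of continuing over retiring at salary $\lambda$ is within $C$ of

$$
m_k-\lambda+\tfrac{\gamma}{1-\gamma}\mathbb E(y_k-\lambda)_+ .
$$

This expression vanishes at $\lambda=I_k$ and has slope at most $-1$. The break-even salary is thus within $C$ of $I_k$. ∎

## Appendix B. Properties of the exponent

### B.1 Preliminaries

Consider two arms $\{i,j\}=\{1,2\}$, and put $\beta_j=\kappa_j\sqrt{v_j}$. For $\operatorname{Re}z\ge0$ we have $z^p=\int_0^\infty(1-e^{-z\xi})\,\Pi(d\xi)$, where $\Pi(d\xi)=p\,\xi^{-1-p}d\xi/\Gamma(1-p)$. Hence

$$
h_p(\kappa,r)=\int_0^\infty\big(1-e^{-\kappa\xi-r\xi^2/2}\big)\,\Pi(d\xi). \tag{5}
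$$

**Lemma 7.** *Let $y>0$, and let $\tau$ be the first $u$ with $y+X_i(u)-X_i(0)=\beta_j\sqrt u$. For $0<p<1$,*

$$
\mathbb E(v_j\tau)^{p/2}=y^p/h_p(\kappa_j,v_i/v_j).
$$

*Proof.* The time $\tau$ is finite. The martingale $\exp\{-\xi(y+X_i(u)-X_i(0))-\xi^2v_iu/2\}$ is at most $1$ until $\tau$, so

$$
e^{-\xi y}=\mathbb E\exp\{-\xi\kappa_j\sqrt{v_j\tau}-\xi^2v_i\tau/2\}.
$$

Subtract both sides from $1$, integrate against $\Pi$, and rescale $\xi$ in (5). ∎

Define a positive $2\times2$ matrix by

$$
M_{ii}(p)=\frac{a_p(\kappa_j)}{h_p(\kappa_j,v_i/v_j)},\qquad M_{ij}(p)=\frac{b_p(\kappa_j)}{h_p(\kappa_j,v_i/v_j)},
$$

and let $\mu(p)$ be its spectral radius. With $r=v_1/v_2$, the factors in (2) are $(1-M_{11})/M_{12}$ and $(1-M_{22})/M_{21}$. Thus (2) is equivalent to $\mu(p)=1$. Likewise, $\mu(p)<1$ exactly when both factors are positive and their product exceeds $1$.

We also use $a(\kappa,x)=\mathbb E(\kappa+\sqrt xZ)_+^p$ and $b(\kappa,x)=\mathbb E(\kappa+\sqrt xZ)_-^p$. Both satisfy the heat equation and a homogeneity relation:

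$$
2f_x=f_{\kappa\kappa},\qquad \kappa f_\kappa+2xf_x=pf. \tag{6}
$$

With $k=\kappa/\sqrt x$,

$$
b(\kappa,x)=\frac{x^{p/2}e^{-k^2/2}}{\sqrt{2\pi}}\int_0^\infty z^pe^{-kz-z^2/2}\,dz. \tag{7}
$$

### B.2 Proof of Proposition 2

**$F_p$ increases with $\kappa$.** Let primes denote $\kappa$-derivatives, and put $\mathcal Lf=f''+\kappa f'-pf$. By (6), $\mathcal La_p=\mathcal Lb_p=0$. By (5), $2\partial_rh_p=-h_p''>0$, so homogeneity gives $\mathcal Lh_p=(1+r)h_p''<0$. For $g=h_p-a_p$ and $w=e^{\kappa^2/2}(g'b_p-gb_p')$, it follows that

$$
w'=e^{\kappa^2/2}\,b_p\,\mathcal Lg<0 .
$$

As $\kappa\to\infty$, (7) shows that $e^{\kappa^2/2}b_p$ and $e^{\kappa^2/2}b_p'$ tend to zero. The function $g$ is bounded, since $h_p$ and $a_p$ are both $\kappa^p+O(1)$. So is $g'$, since $0<h_p'\le p\kappa^{p-1}$ and $a_p'=\mathbb E[Z((\kappa+Z)_+^p-\kappa^p)]$. Therefore $w$ decreases to zero and is positive. This says that $F_p'>0$.

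**Existence and uniqueness.** By Lemma 7 with $y=1$, the entries of $M(p)$ are the $p$th moments of the positive and negative parts of $\sqrt{v_j\tau}(\kappa_j+Z)$, with $Z$ independent of $\tau$. They are therefore log-convex in $p$. The spectral radius of a positive matrix with log-convex entries is log-convex [17].

At the endpoints, $M(0)$ is stochastic and $M(1)$ has row sums $\mathbb E|\kappa_j+Z|/\kappa_j>1$. So $\mu(0)=1<\mu(1)$, and it remains to find $p$ with $\mu(p)<1$.

If $\kappa_1=\kappa_2=\kappa$, then $M(0)$ is symmetric and $\mu'(0)=\frac12\sum_{i,l}M'_{il}(0)$. By the symmetry of $Z$, this is

$$
\mu'(0)=\frac14\,\mathbb E\log\frac{(\kappa^2-Z^2)^2}{(\kappa^2+rZ^2)(\kappa^2+Z^2/r)}<0 .
$$

In general, apply this at $\kappa=\min(\kappa_1,\kappa_2)$ and use the monotonicity of $F_p$. We obtain a unique root $\theta$, with

$$
\mu<1\ \text{ on }(0,\theta),\qquad \mu>1\ \text{ on }(\theta,1). \tag{8}
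$$

Raising either $\kappa_j$ makes $\mu<1$ at the old root, so the root strictly increases. ∎

### B.3 Proof of Theorem 4

Fix $\kappa$ and $p$, and drop them from the notation. Put $q(x)=(a(x)-a(1))/b(x)$.

**Lemma 8.** *At every zero $u>0$ of $q(e^{-u})-q(e^u)$, its derivative is positive. In particular, there is at most one such zero.*

*Proof.* Regard $a,b,q$ as functions of $\log x$, and let primes denote derivatives in that variable. By (6), $a$ and $b$ solve

$$
f''=Pf'+Qf,\qquad P=p-\tfrac12+\frac{\kappa^2}{2x},\qquad Q=\frac{p(1-p)}4>0 .
$$

The integral in (7) increases with $x$, so $b'/b\ge p/2+\kappa^2/(2x)>P$.

Suppose $q(-u)=q(u)=\lambda$, and put $f=a-\lambda b$. Then $f(-u)=f(u)=f_0$, where $f_0=a_p(\kappa)>0$. Since $Q>0$, the function $f$ is nonconstant and has no positive local maximum or negative local minimum. Thus $|f|\le f_0$ on $[-u,u]$ and $f'(-u)\le0$.

Let $y=f'/b$, so that $y'=(P-b'/b)y+Qf/b$. Multiplying by $2y$ and integrating the last term by parts gives

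$$
y(u)^2-y(-u)^2=2\int_{-u}^u\Big(P-\frac{b'}b\Big)y^2+2Q\int_{-u}^u(f^2-f_0^2)\frac{b'}{b^3}<0 .
$$

Since $y(-u)\le0$, we get $-y(-u)-y(u)>0$. This is the required derivative, because $q'=y$ at $\pm u$. ∎

**Continuation to negative $r$.** The function $h(r)=\mathbb E(\kappa+\mathrm i\sqrt rZ)^p$ is analytic off $(-\infty,0]$ and is $O(1+|r|^{p/2})$. It extends continuously to the closed upper half-plane, with

$$
h(-x+\mathrm i0)=a(x)+e^{\mathrm i\pi p}b(x),\qquad x>0 .
$$

By the Phragmén–Lindelöf principle, $F=(h-a(1))/b(1)$ maps the upper half-plane into itself. Moreover $|F(-1+\mathrm i0)|=1$, and

$$
\xi(x):=\tfrac1\pi\arg F(-x+\mathrm i0)=\tfrac1\pi\arg\big(q(x)+e^{\mathrm i\pi p}\big)
$$

is a smooth, strictly decreasing function of $q(x)$. So $\psi(u)=\xi(e^u)-\xi(e^{-u})$ has the sign of $q(e^{-u})-q(e^u)$. By Lemma 8, it has at most one zero on $(0,\infty)$, where it passes from negative to positive.

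By (5), $F$ increases to infinity on $[0,\infty)$. Let $r_0$ be its zero if $F(0)<0$, and let $r_0=0$ otherwise. Every analytic self-map of the upper half-plane has the representation [18]

$$
\log F(r)=\text{const}+\frac1\pi\int_{\mathbb R}\Big(\frac1{t-r}-\frac t{1+t^2}\Big)\arg F(t+\mathrm i0)\,dt,
$$

with a real constant. In our case, for $r\notin(-\infty,r_0]$, this reads

$$
\log F(r)=\text{const}+\log(1-r_0/r)+\int_0^\infty\Big(\frac1{1+x}-\frac1{r+x}\Big)\xi(x)\,dx .
$$

Put $\zeta=(r+1/r)/2$ and $x=e^u$, and note that

$$
\frac x{x+r}+\frac x{x+1/r}=1+\frac{\sinh u}{\cosh u+\zeta}.
$$

Add the representations at $r$ and $1/r$, subtract those at $e^{\pm\mathrm i\varphi}$, and let $\varphi\uparrow\pi$. The subtracted quantity $2\log|F(e^{\mathrm i\varphi})|$ tends to zero. Dominated convergence applies because $\psi$ is bounded and is $O(u)$ at zero. Whenever $r$ and $1/r$ both exceed $r_0$, we obtain

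$$
\log\big[F(r)F(1/r)\big]=\log\frac{1+r_0^2-2r_0\zeta}{(1+r_0)^2}+(1+\zeta)\int_0^\infty\frac{\psi(u)\coth(u/2)}{\cosh u+\zeta}\,du. \tag{9}
$$

**Conclusion.** Take $1\le r_1<r_2$ and $p=\theta_\kappa(r_1)$, so that (9) vanishes at $r_1$.

Suppose $r_0>0$. Then $a(0)<a(1)$, so $q(e^{-u})\to-\infty$ as $u\to\infty$, while $q(e^u)\to1$. Thus $\psi$ is negative for large $u$, and hence for all $u>0$. Both terms in (9) are then negative, a contradiction. So $r_0=0$.

The integral in (9) therefore vanishes at $\zeta_1$, and $\psi$ changes sign exactly once. Passing to $\zeta_2>\zeta_1$ multiplies the integrand by $(\cosh u+\zeta_1)/(\cosh u+\zeta_2)$. This factor is strictly increasing in $u$, so the integral becomes positive. Hence $\mu(p)<1$ at $r_2$, and (8) gives $\theta_\kappa(r_2)>p$.

Finally, $a_p(\kappa)/\kappa^p$ is convex in $p$, below $1$ near $p=0$, and above $1$ at $p=1$. It equals $1$ at a unique $p_\infty$. Since $r_0=0$ at every root, $\theta_\kappa\le p_\infty$. For $p<p_\infty$ we have $F(0)>0$, so $F(r)F(1/r)\to\infty$ and eventually $\theta_\kappa(r)>p$. ∎

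## Appendix C. Proof of Theorem 3

Let $\mathcal F_t$ be generated by the walks up to time $t$, all observation noises, and the agent's randomization. A *switch* is an integer $t$ with $A_t\ne A_{t-1}$. We first analyze a class of stopping times defined by two Brownian paths, and then show that the agent's switches produce such a sequence.

### C.1 Check sequences

Fix arms $1,2$, their exponent $\theta$, and a resolution $\eta>0$. At a finite stopping time $t_n$, let $G_n=|X_1(t_n)-X_2(t_n)|$. Call the arm $i=L_n$ with the larger state the leader, and the other arm $j$ the follower. Define

$$
\tau_n=\inf\{u\ge0:\ X_i(t_n+u)\le X_j(t_n)+\beta_j\sqrt u+\eta\},\qquad \rho_n=t_n+\max(\tau_n,\eta^2).
$$

Let $\omega_n$ be the sum of the oscillations of the two walks on $[t_n,t_n+\eta^2]$, and put $d_n=\omega_n+(2+\beta_j)\eta$. Let $\bar\rho_n$ be the first time by which each walk has, at some point after $\rho_n$, been $d_n$ below its value at $\rho_n$.

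A **check sequence** is any sequence of stopping times with $\rho_n\le t_{n+1}\le\bar\rho_n$. We call $[t_n,t_{n+1}]$ cycle $n$, and write $\mathbb E_n,\mathbb P_n$ for conditioning on the past at $t_n$. In this subsection we take $\eta=1$. Brownian scaling gives the general case, with space measured in units of $\eta$ and time in units of $\eta^2$.

**Lemma 9 (One cycle).** *For $0<p<1$, $B>0$, and $l\in\{1,2\}$, uniformly over check sequences:*

- *(a)* $\big|\mathbb E_n[G_{n+1}^p\mathbf 1\{L_{n+1}=l\}]-M_{L_n,l}(p)\,G_n^p\big|\le C_p$.
- *(b)* $\mathbb E_n(t_{n+1}-t_n)^{p/2}\le C_p(1+G_n^p)$.
- *(c)* $\mathbb P_n(L_{n+1}=l,\ G_{n+1}\ge B)\ge c_B>0$.

*Proof.* The time a Brownian motion takes to fall by $d$ has $(p/2)$th moment $C_pd^p$. Since $d_n$ is known at $\rho_n$ and has bounded moments,

$$
\mathbb E_n(t_{n+1}-t_n-\tau_n)^{p/2}\le C_p. \tag{10}
$$

Together with Lemma 7, this gives (b).

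Let $\Delta=X_i-X_j$. By (10) and the Burkholder–Davis–Gundy inequality, $\mathbb E_n|\Delta(t_{n+1})-\Delta(t_n+\tau_n)|^p\le C_p$. If $G_n\le1$, then $\tau_n=0$ and (a) follows. Otherwise $\tau_n$ is conditionally independent of the follower's increments, so

$$
\Delta(t_n+\tau_n)=1+\sqrt{v_j\tau_n}\,(\kappa_j+Z)
$$

with $Z$ independent of $\tau_n$. Now (a) follows from Lemma 7 with $y=G_n-1$ and the inequality $|x_\pm^p-z_\pm^p|\le|x-z|^p$.

For (c), use (a) at $p=1/3$ and $p=2/3$. For large $G_n$, the Paley–Zygmund inequality gives $\mathbb P_n(L_{n+1}=l,\ G_{n+1}\ge cG_n)\ge c$. This proves (c) when $G_n$ exceeds some $G_*=G_*(B)$.

For $G_n\le G_*$, prescribe a piecewise linear path for the two displacements. First the leader drops by $G_*+1$ by time $1/2$. Next, at time $1$, the displacement of $l$ exceeds the other by $G_*+B+2$. Then both descend in parallel for a sufficiently long fixed time. With probability bounded below, the walks stay within $1/2$ of this path. On that event $\tau_n<1$, $d_n$ is bounded, and $l$ leads by at least $B$ throughout $[\rho_n,\bar\rho_n]$. ∎

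**Lemma 10 (Many cycles).** *There is $\varepsilon>0$ such that the following hold for all large $R$, with $\nu=\min\{n:G_n>\varepsilon R\}$:*

- *(a)* $\mathbb E_0\nu\le CR^\theta$.
- *(b)* $\mathbb P_0(t_n-t_0>R^2)\le C(n+G_0^\theta)R^{-\theta}$ *for every $n$.*

*Proof.* Let $w^{(p)}$ be a positive right eigenvector of $M(p)$, and put $Y_n^{(p)}=w^{(p)}_{L_n}G_n^p$. By Lemma 9(a),

$$
\mathbb E_nY_{n+1}^{(p)}=\mu(p)Y_n^{(p)}+O(1).
$$

Fix $0<p_0<\theta<p_1<p_2<1$, and set

$$
H_n=R^{\theta-p_1}Y_n^{(p_1)}-R^{\theta-p_2}Y_n^{(p_2)}.
$$

Comparing powers of $G_n/R$ shows that always

$$
H_n\le CY_n^{(\theta)},\qquad Y_n^{(\theta)}+H_n\le CR^\theta. \tag{11}
$$

By (8), if $\varepsilon$ is small and $G_n\le\varepsilon R$, then

$$
\mathbb E_nH_{n+1}-H_n\ge R^{\theta-p_1}(cG_n^{p_1}-C). \tag{12}
$$

Both claims are trivial when $\nu=0$, so assume $G_0\le\varepsilon R$.

(a) Let $f_n=Y_n^{(\theta)}-Y_n^{(p_0)}$, which is large exactly when $G_n$ is large. Since $\mu(p_0)<1$, there is $B$ such that $f_n$ has drift at least $1$ whenever $f_n>B$. Then $\max(f_n,B)$ has drift at least $c$ in every state, using Lemma 9(c) when $f_n\le B$.

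For large $R$, the process $\max(f_n,B)+H_n$ therefore has drift at least $c/2$ before $\nu$. It starts above $-CR^\theta$ and, by (11), never exceeds $CR^\theta$. Optional stopping proves (a).

(b) For a small fixed $\delta>0$, (11) gives $Y_n^{(\theta)}-\delta H_n\ge Y_n^{(\theta)}/2$. This process starts below $CG_0^\theta$. By (12), its drift before $\nu$ is at most $C-cR^{\theta-p_1}G_n^{p_1}$. Hence

$$
\mathbb E_0G_{n\wedge\nu}^\theta+R^{\theta-p_1}\,\mathbb E_0\sum_{l<n\wedge\nu}G_l^{p_1}\le C(n+G_0^\theta).
$$

The first term bounds $\mathbb P_0(\nu\le n)$ as required. The second, with Lemma 9(b) and the subadditivity of $x^{p_1/2}$, gives

$$
\mathbb E_0(t_{n\wedge\nu}-t_0)^{p_1/2}\le CR^{p_1-\theta}(n+G_0^\theta).
$$

Markov's inequality completes the proof. ∎

### C.2 The agent's switches form a check sequence

Let $\Lambda=C_0\sqrt{\log T}$. Let $\Omega_T$ be the event that, for all arms and all times up to $T$,

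$$
|X_k(0)|\le\Lambda,\qquad|\epsilon_{k,t}|\le\Lambda,\qquad|X_k(t)-X_k(t')|\le\Lambda\sqrt{1\vee|t-t'|}.
$$

For large $C_0$, a union bound gives $\mathbb P(\Omega_T^c)\le T^{-2}$.

Let $\ell_k(t)$ be the last pull of $k$ before $t$, or $0$ if there is none. Then

$$
0\le\Sigma_k(t)-\hat v_k\,(t-\ell_k(t))\le\max(P_0,\bar s).
$$

On $\Omega_T$, a pull after a delay $u\ge1$ changes the filter's absolute error from $e$, at the previous pull, to at most

$$
\frac{\bar s}{\bar s+\hat v_ku}(e+\Lambda\sqrt u)+\Lambda\ \le\ \frac{\bar s}{\bar s+\hat v_k}\,e+C\Lambda .
$$

These errors therefore remain $O(\Lambda)$. Put $J_k(t)=X_k(\ell_k(t))+\beta_k\sqrt{t-\ell_k(t)}$, and note that $\beta_k=\kappa\sqrt{\hat v_k}$. By (1), on $\Omega_T$ and for $t\le T$,

$$
m_k(t)=X_k(\ell_k(t))+O(\Lambda),\qquad J_{A_t}(t)\ge\max_kJ_k(t)-O(\Lambda). \tag{13}
$$

Take $\eta=C_1\Lambda$, with $C_1$ large relative to the implied constants in this subsection. Given a stopping time $t_0$, let $t_{n+1}$ be the earlier of $\bar\rho_n$ and the first switch at or after $\rho_n$. This is a check sequence whether or not $\Omega_T$ occurs.

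**Lemma 11.** *Suppose $\Omega_T$ occurs, $t_0$ is a switch, and only arms $1,2$ are pulled during $[t_0-1,T_1]$, where $T_1\le T$. Then, up to time $T_1$:*

- *(a) Every $t_n$ is a switch.*
- *(b) Each interval $[t_n,t_{n+1})$ contains at most $\eta^2+1$ switches.*
- *(c) If $\tau_n\ge\eta^2$, the pull at $t_{n+1}$ is an exploratory choice of the follower.*

*Proof.* Assume inductively that $t_n$ is a switch, so the two arms were pulled at $t_n-1$ and $t_n$ in some order. Consider the integers $t\in(t_n,t_n+\tau_n)$ in turn. At each of them, the definition of $\tau_n$ gives $J_i(t)-J_j(t)\ge\eta-O(\Lambda)$, so (13) forces $A_t=i$. There are no switches in $[\rho_n,t_{n+1})$, and (b) follows.

For (a), suppose that $\bar\rho_n\le T_1$ and that $[\rho_n,\bar\rho_n]$ contains no switch. Then one arm $k$ is pulled at all times from $\lceil\rho_n\rceil-1$ to $\lfloor\bar\rho_n\rfloor$. Let $l$ be the other arm. We claim that, for integers $t\in[\rho_n,\bar\rho_n]$,

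$$
X_k(\rho_n)-d_n\le J_l(t)-\eta+O(\Lambda). \tag{14}
$$

If $\tau_n\ge\eta^2$, then $k=i$ and $X_i(\rho_n)=X_j(t_n)+\beta_j\sqrt{\tau_n}+\eta$, which gives (14). If $\tau_n<\eta^2$, all values of the two walks on $[t_n,\rho_n]$ lie within $\omega_n+(1+\beta_j)\eta=d_n-\eta$ of one another. Since $\ell_l(t)\in[t_n-1,\rho_n]$, (14) again follows.

At some time $u\le\bar\rho_n$, the walk $X_k$ has fallen by $d_n$. On $\Omega_T$ we have $u\ge\rho_n+1$. At $t=\lfloor u\rfloor$, (14) gives $J_k(t)\le J_l(t)-\eta+O(\Lambda)$, contradicting (13). This proves (a).

For (c), put $t=t_{n+1}$. Arm $i$ is pulled throughout $(t_n,t)$, and $A_t=j$. Applying (13) to the choice at $t-1$ gives $m_i(t)-m_j(t)\ge\beta_j\sqrt{\eta^2-1}-O(\Lambda)>0$. ∎

### C.3 Upper bound

**From exploratory choices to runs.** Suppose $A_{t-1}=A_t=k$ and $m_j(t)>m_k(t)$. Then $\Sigma_k(t)$ is bounded, so (1) bounds $\Sigma_j(t)$ and hence $t-\ell_j(t)$. Each run of consecutive pulls of $k$ thus contains at most $C$ exploratory choices. It suffices to count runs.

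**Few two-arm contests.** Regard the whole time axis as one $K$-phase. For $q=K-1,\dots,2$, cut each $(q+1)$-phase greedily from the left into maximal intervals using at most $q$ arms, called $q$-phases. Let $\Phi_q$ be the number of $q$-phases that begin by time $T$. We claim that

$$
\mathbb E\Phi_2\le C\log^3T. \tag{15}
$$

Let $u_1<u_2<u_3<u_4\le T$ be the starts of four consecutive $q$-phases within one $(q+1)$-phase. By maximality, the same $q+1\ge3$ arms are all pulled in $[u_1,u_2]$ and again in $[u_3,u_4]$. Apply (13) at a pull of each of them in $[u_3,u_4]$. On $\Omega_T$, it shows that their states are within $C\Lambda\sqrt{u_4-u_1}$ of one another throughout $[u_1,u_4]$.

If $2^h\le u_4-u_1<2^{h+1}$, the interval $[u_1,u_4)$ therefore contains a time $n2^h$, with $n\ge1$, at which three walks are within $C\Lambda2^{h/2}$ of one another. Let $W$ count all pairs $(h,n)$ with this property and $n2^h\le T$. Two differences among three walks have joint density at most $C/(n2^h)$ at that time. Each pair thus has probability at most $C\Lambda^2/n$, and $\mathbb EW\le C\log^3T$.

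Within each $(q+1)$-phase, group the $q$-phases into disjoint intervals $[u_1,u_4)$, with at most three phases left over. Distinct intervals give distinct pairs $(h,n)$. Hence $\Phi_q\le3\Phi_{q+1}+3W$ on $\Omega_T$. Since $\Phi_K=1$ and $\Phi_2\le T$, (15) follows.

**Counting runs.** A run of $k$ begins either at the start of a 2-phase or at a switch inside a 2-phase that uses $k$. The first switch inside a given 2-phase is a stopping time, at which the pair of arms is known. Start the check sequence of that pair there.

On $\Omega_T$, every $t_n\le T$ has $G_n\le\eta\sqrt T$. The number of such $n$ is then at most $\nu$, taken with $\varepsilon R=\sqrt T$. By Lemma 10(a), $\nu$ has conditional expectation at most $CT^{\alpha_k}$. Summing over phases and using Lemma 11(b),

$$
\mathbb EN_k(T)\le C\eta^2\,T^{\alpha_k}\,\mathbb E\Phi_2+T\,\mathbb P(\Omega_T^c)\le CT^{\alpha_k}\log^4T .
$$

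Markov's inequality and the Borel–Cantelli lemma along $T=2^n$ give $\limsup\log N_k(T)/\log T\le\alpha_k$ almost surely.

### C.4 Lower bound

Relabel so that $k=1$ and arm $2$ attains the maximum defining $\alpha_1=\theta/2$. Write $X^*(t)=\max_{l=1,2}\sup_{u\le t}|X_l(u)|$. Let $\mathcal G_t$ be $\mathcal F_t$ enlarged by the entire paths of arms $3,\dots,K$. The results of Appendix C.1 hold in this filtration too.

For an integer constant $B$ chosen below, put

$$
U=\lfloor T/B^{K-1}\rfloor,\qquad n_*=\lceil(U/\eta^2)^{\theta/2}\rceil .
$$

Fix $T_0\le U/2$, and suppose that all walks are bounded in absolute value by $\sqrt U$ up to $T_0$. The following estimates are conditional on $\mathcal G_{T_0}$ and hold uniformly on this event, for large $T$.

**One window.** For an integer $V\ge U$, let $\bar V$ be the first time by which both $X_1$ and $X_2$ have reached the level $-X^*(V+1)-\eta$. Let $t_0$ be the earlier of $\bar V$ and the first switch at or after $V+1$. Continue the check sequence as in Appendix C.2.

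Call cycle $n$ *useful* if arm $1$ is its follower and $\tau_n\ge\eta^2$. By Lemma 9(c), with conditional probability at least $c$ given the past at $t_n$, arm $1$ trails by at least $(\beta_1+2)\eta$ at $t_{n+1}$. Cycle $n+1$ is then useful if the leader falls by less than $\eta$ during the next $\eta^2$ units of time. This is decided by $t_{n+2}$. The number of useful cycles among the first $n_*$ therefore dominates a binomial variable with $\lfloor n_*/2\rfloor$ trials and a fixed success probability.

By Brownian scaling, $\bar V/V$ and $X^*(\bar V)/\sqrt V$ are uniformly tight when $\eta^2\le U\le V$. So are $t_0/V$ and $G_0/\sqrt V$. Lemma 10(b), with $R^2\eta^2=BV/2$, gives

$$
\mathbb P_0(t_{n_*}-t_0>BV/2)\le C\big(1+(G_0/\sqrt V)^\theta\big)B^{-\theta/2}.
$$

Say that the window $[V,BV-1]$ *succeeds* if $t_{n_*}\le BV-1$ and at least $cn_*$ of the first $n_*$ cycles are useful. We can fix $B$ and $c$ so that each window succeeds with probability at least $1-1/(4K)$.

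Suppose that $\Omega_T$ occurs and that a successful window within $[0,T]$ uses only arms $1,2$. Then $t_0$ is a switch. Otherwise one arm would be pulled throughout $[V,\bar V]$, although its index $J$ falls at least $\eta-O(\Lambda)$ below the other's, contradicting (13). By Lemma 11(c), the window contains at least $cn_*$ exploratory choices of arm $1$.

**Removing the other arms.** Take the $K-1$ disjoint windows with $V=U,BU,\dots,B^{K-2}U$. For a large constant $D$, the event

$$
E_1=\{\text{all these windows succeed, and }X^*(T)\le D\sqrt T\}
$$

has conditional probability at least $1/2$. The event

$$
E_2=\{X_l(t)\le-(D+\beta_l+1)\sqrt T\ \text{ for all }l\ge3,\ t\in[U,T]\}
$$

belongs to $\mathcal G_0$. By Brownian scaling, its probability given $\mathcal F_{T_0}$ is bounded below. Thus $E_1\cap E_2\in\mathcal F_T$ and

$$
\mathbb P(E_1\cap E_2\mid\mathcal F_{T_0})\ge c. \tag{16}
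$$

On $E_1\cap E_2\cap\Omega_T$, an arm $l\ge3$ that is pulled in $[U,T]$ has $J_l\le-(D+1)\sqrt T$ from then until $T$, whereas $J_1\ge-D\sqrt T$. By (13), it is not pulled again by time $T$. At most $K-2$ windows are interrupted in this way, so at least one uses only arms $1,2$. Therefore

$$
N_1(T)\ge cn_*\ge c\,(T/\log T)^{\alpha_1}\qquad\text{on }E_1\cap E_2\cap\Omega_T. \tag{17}
$$

Taking $T_0=0$ proves the lower bound in expectation.

**Almost sure convergence.** Take $T=n!$ and $T_0=(n-1)!$. By the law of the iterated logarithm, the condition on the walks up to $T_0$ holds for all large $n$, almost surely. So does $\Omega_{n!}$, by the Borel–Cantelli lemma.

Fix $\delta>0$. By (16) and the strong law for bounded martingale differences, almost surely for all large $n$ the event $E_1\cap E_2$ occurs at some index in $[(1-\delta)n,n]$. Since $N_1$ is nondecreasing, (17) gives

$$
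\liminf_{T\to\infty}\frac{\log N_1(T)}{\log T}\ge(1-\delta)\alpha_1 .
$$

Letting $\delta\downarrow0$ completes the proof. ∎
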